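# Duplicating the Data in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every tuple of a database is repeated $n$ times, the bag answers to a conjunctive query (CQ) are multiplied by a power of $n$. We ask what happens to bag *certain* answers over a $\textit{DL-Lite}_{\mathcal R}$ ontology. We show that, up to an additive polynomial, the finite-valued functions of $n$ that arise are exactly the minima of integer polynomials $P(n,\mathbf x)$ over $\mathbf x\in\{0,\dots,n\}^k$. One assertion and a rooted CQ suffice to obtain each of them. Up to a further monomial factor, so does a fixed $\textit{DL-Lite}_{core}$ TBox with three axioms, given larger ABoxes and non-rooted CQs. It follows that rewritability and equivalence of rooted CQs over $\textit{DL-Lite}_{\mathcal R}$ TBoxes are undecidable when the data is restricted to one concept name. Nevertheless, every finite non-zero certain answer is asymptotic to $c\,n^d$, where the integer $d$ and the algebraic number $c$ can be computed.

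## 1 Introduction

In ontology-based data access (OBDA), mappings turn source data into an ABox, and queries are answered over all models of this ABox and a TBox. Nikolaou et al. [2017] gave OBDA a bag semantics, so that duplicates produced by the mappings are counted as they are in SQL. They proved that rooted conjunctive queries (CQs) over $\textit{DL-Lite}_{core}$ TBoxes can be rewritten to bag algebra. Allowing either arbitrary CQs or role inclusions makes query answering coNP-hard in data complexity.

These hardness proofs store a graph in the ABox, as one would under set semantics. They do not tell us what is contributed by the new ingredient, the multiplicities. To isolate it, we keep the assertions fixed and repeat each of them $n$ times. Without a TBox, the answers to a CQ with $m$ atoms are then multiplied by $n^m$. With a TBox, they need not be polynomial in $n$.

**Example 1.** Take the TBox $\{\mathsf{Emp}\sqsubseteq\exists\mathsf{hasMngr},\ \exists\mathsf{hasMngr}^-\sqsubseteq\mathsf{Mngr}\}$ of Nikolaou et al. Let the ABox contain $\mathsf{Emp}(\mathit{Lee})$, $\mathsf{Mngr}(\mathit{Hill})$ and $\mathsf{Mngr}(\mathit{Ward})$, each $n$ times, and $\mathsf{hasMngr}(\mathit{Kim},\mathit{Cole})$, $2n$ times. Consider the query
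$$\exists y,u,u',v.\ \mathsf{Mngr}(y)\wedge\mathsf{hasMngr}(u,v)\wedge\mathsf{hasMngr}(u',v).$$
A model must give Lee $n$ links to managers. If all of them lead to Hill or Ward, it is best to divide them evenly, which gives $4n(4n^2+\lceil n^2/2\rceil)$ answers. If $s\ge1$ of them lead elsewhere, the number of answers is at least
$$(4n+s)\big(4n^2+(n-s)^2/2\big)=18n^3+s(n+s)^2/2\ \ge\ 18n^3+2n .$$
So the certain answer is $18n^3$ for even $n$ and $18n^3+2n$ for odd $n$. ◊

Which functions of $n$ can be obtained in this way? Our contributions are the following.

1. We characterise them. Up to an additive polynomial, the finite-valued ones are exactly the functions $\min\{P(n,\mathbf x)\mid \mathbf x\in\{0,\dots,n\}^k\}$, where $P$ is an integer polynomial. For instance, over a suitable TBox and $n\ge 2$ copies of one assertion, a rooted CQ returns a polynomial in $n$ plus the least prime factor of $n$.
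2. We show that all these functions also arise, up to a further monomial factor, from non-rooted CQs over one fixed $\textit{DL-Lite}_{core}$ TBox.
3. We prove that every finite non-zero certain answer is asymptotic to $c\,n^d$, with $d$ an integer and $c$ algebraic, and that both can be computed.
4. We show that it is undecidable whether the certain answer is a polynomial in $n$. Rewritability and equivalence of rooted CQs over $\textit{DL-Lite}_{\mathcal R}$ TBoxes are undecidable as well, for ABoxes over a single concept name. With binary multiplicities, query answering is coNP-hard on ABoxes with one assertion.

All proofs are given in the appendix.

## 2 Preliminaries

**Numbers.** Let $\mathbb N=\{0,1,\dots\}$, $[0,n]=\{0,\dots,n\}$ and $\mathbb N^\infty=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$ and $\min\emptyset=\infty$. An infinite sum is the supremum of its finite subsums. The degree of a polynomial is its total degree.

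**Syntax of Ontologies.** We follow Nikolaou et al. [2017]. A *role* is an atomic role or its inverse. A *concept* is an atomic concept or $\exists R$ for a role $R$. A $\textit{DL-Lite}_{\mathcal R}$ *TBox* is a finite set of axioms $S_1\sqsubseteq S_2$ and $\mathsf{Disj}(S_1,S_2)$, where $S_1,S_2$ are two concepts or two roles. A $\textit{DL-Lite}_{core}$ TBox has axioms on concepts only. A *bag ABox* $\mathcal A$ gives each assertion $\alpha$ a multiplicity $\mathcal A(\alpha)\in\mathbb N$, which is non-zero for finitely many $\alpha$. An *ontology* is a pair $\langle\mathcal T,\mathcal A\rangle$. TBoxes are in $\textit{DL-Lite}_{\mathcal R}$ unless stated otherwise.

**Semantics of Ontologies.** A *bag interpretation* $\mathcal I$ interprets distinct individuals by distinct domain elements, with which we identify them. It assigns multiplicities $A^{\mathcal I}(u)$ and $R^{\mathcal I}(u,v)$ in $\mathbb N^\infty$, where
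$$(R^-)^{\mathcal I}(u,v)=R^{\mathcal I}(v,u),\qquad (\exists R)^{\mathcal I}(u)=\textstyle\sum_vR^{\mathcal I}(u,v).$$
It satisfies $S_1\sqsubseteq S_2$ if $S_1^{\mathcal I}\le S_2^{\mathcal I}$ pointwise, and $\mathsf{Disj}(S_1,S_2)$ if $S_1^{\mathcal I}$ and $S_2^{\mathcal I}$ are nowhere both positive. It is a *model* of $\langle\mathcal T,\mathcal A\rangle$ if it satisfies $\mathcal T$ and gives each assertion $\alpha$ multiplicity at least $\mathcal A(\alpha)$. Models may be infinite.

**Queries.** A CQ $q(\mathbf x)$ is an existentially quantified conjunction of $|q|$ concept and role atoms, possibly repeated, in which every variable occurs. We omit equalities: for a fixed answer tuple, they can either be substituted away or never hold. The *weight* of an assignment of domain elements to the variables is the product of the multiplicities of the resulting atoms. A *match* is an assignment of positive weight. The number $q^{\mathcal I}(\mathbf a)$ is the total weight of the matches that send $\mathbf x$ to the individuals $\mathbf a$. The *certain answer* $q^{\mathcal K}(\mathbf a)$ is the minimum of $q^{\mathcal I}(\mathbf a)$ over the models $\mathcal I$ of $\mathcal K$.

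A CQ is *rooted* if every component of its Gaifman graph contains an answer variable or an individual. It is *tree-shaped* if this graph is a tree.

**Rewritings.** The $\mathrm{BALG}^1_\varepsilon$-queries of Nikolaou et al. are formed from atoms by join, conjunction with an equality, projection, max union, arithmetic union and difference. The last three take the maximum, the sum and the truncated difference of multiplicities. A CQ is *rewritable* over $\mathcal T$ for a class of ABoxes if some $\mathrm{BALG}^1_\varepsilon$-query, evaluated directly on any ABox of the class that is satisfiable with $\mathcal T$, returns its certain answers.

## 3 Duplication Functions

We write $n\mathcal A$ for the ABox with multiplicities $n\cdot\mathcal A(\alpha)$.

**Definition 2.** The *duplication function* of an ontology $\langle\mathcal T,\mathcal A\rangle$, a CQ $q$ and a tuple $\mathbf a$ is $f(n)=q^{\langle\mathcal T,n\mathcal A\rangle}(\mathbf a)$, for $n\ge1$.

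**Proposition 3.** *Every duplication function $f$ is non-decreasing and satisfies $f(n)\le n^{|q|}f(1)$. If the ontology is satisfiable, $\mathcal T$ is in $\textit{DL-Lite}_{core}$ and $q$ is rooted, then $f$ is a polynomial.*

Thus $f$ is either always $\infty$ or never $\infty$. In the second case we call it *finite*. Likewise, it is either always zero or never zero.

**Definition 4.** The *box minimum* of $P\in\mathbb Z[n,x_1,\dots,x_k]$ is the function
$$g_P(n)=\min\{P(n,\mathbf x)\mid\mathbf x\in[0,n]^k\},\qquad n\ge1 .$$

Unused variables are allowed, so we always take $k\geq1$.

**Example 5.** For $n\ge2$, the box minimum of $(x+2)+n\,((x+2)y-n)^2$ is the least prime factor of $n$. The box minimum of $x^3-3nx$ is $-2n^{3/2}+O(\sqrt n)$. ◊

Box minima need not be monotone, so they are not all duplication functions. Our main theorem says that adding a polynomial removes the only obstacle.

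**Theorem 6.** *For a function $g$ from the positive integers to $\mathbb Z$, the following are equivalent:*

1. *$p+g$ is a duplication function for some $p\in\mathbb Z[n]$;*
2. *the same holds with the ABox $\{A(a)\}$ and a rooted tree-shaped CQ;*
3. *$g$ is a box minimum.*

Clearly 2 implies 1. Section 4 shows that 3 implies 2, and Section 5 that 1 implies 3. Both translations are effective.

## 4 From Box Minima to Certain Answers

Query evaluation only adds and multiplies, so we first remove negative coefficients. This is possible once each variable $x_i$ has a complement $\bar x_i$.

**Lemma 7.** *Given $K,D\ge1$ and $P\in\mathbb Z[n,\mathbf x]$ of degree at most $D$, one can compute $p\in\mathbb Z[n]$ and $Q\in\mathbb N[n,\mathbf x,\bar{\mathbf x}]$ of degree at most $D$ such that $Q=p+P$ whenever $\bar x_i=Kn-x_i$ for all $i$. Moreover, $Q$ has no constant term and contains the monomial $n$.*

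Role inclusions provide complements. Suppose that $a$ needs $n$ successors along each of two roles with a common super-role. A model may let $x$ successors serve both roles, and then needs only $2n-x$ edges of the super-role. Branches of a CQ can read off both numbers, and joining the branches at $a$ multiplies them. To add monomials, we let the query choose between disjoint roles. Each choice activates one monomial and gives all the others a single dummy match.

**Theorem 8.** *Given $P$ of degree at most $D$, where $D\ge1$, one can compute a TBox $\mathcal T$, a rooted tree-shaped CQ $q(x)$ and $p\in\mathbb Z[n]$ of degree at most $D$ such that $p+g_P$ is the duplication function of $\langle\mathcal T,\{A(a)\}\rangle$, $q$ and $a$.*

By Proposition 3, rooted CQs cannot do this in $\textit{DL-Lite}_{core}$. Arbitrary CQs essentially can, with just one axiom more than in Example 1:
$$\mathcal T_0=\{A\sqsubseteq\exists W,\quad \exists W^-\sqsubseteq B,\quad C\sqsubseteq\exists R\}.$$

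**Theorem 9.** *For each $D\ge1$ there is a Boolean CQ $q_D$ with the following property. Given $P$ of degree at most $D$, one can compute a bag ABox $\mathcal A$, an integer $\kappa\ge1$ and $p\in\mathbb Z[n]$ such that the duplication function of $\langle\mathcal T_0,\mathcal A\rangle$ and $q_D$ is $\kappa\,n^{3D+1}\,(p(n)+g_P(n))$.*

## 5 From Certain Answers to Box Minima

Fix $\langle\mathcal T,\mathcal A\rangle$ and a CQ $q$, which we make Boolean by substituting the answer tuple. Let $N$ be the set of individuals in $\mathcal A$ or $q$. We call all other domain elements *unnamed*.

We want to replace the minimum over all models by a minimum over a fixed number of integers. The difficulty is that models can have infinite domains and infinite multiplicities, and that none of them need be universal. We first bound their local structure.

**Definition 10.** A model is *$b$-bounded* if every unnamed element is linked by roles to at most $b$ other unnamed elements, and every atomic fact involving an unnamed element has multiplicity in $[0,b]\cup\{\infty\}$.

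**Lemma 11.** *One can compute $b\ge2$ such that, for every $n$ and every model $\mathcal I$ of $\langle\mathcal T,n\mathcal A\rangle$ with $q^{\mathcal I}<\infty$, there is a $b$-bounded model $\mathcal J$ of $\langle\mathcal T,n\mathcal A\rangle$ with $q^{\mathcal J}\le q^{\mathcal I}$.*

In a $b$-bounded model, unnamed elements have finitely many possible neighbourhoods of a given radius. The numbers of their occurrences obey linear conditions, and $q^{\mathcal I}$ is a polynomial in these numbers. Conversely, any solution of the conditions can be assembled into a model. If the neighbourhoods are suitably coloured, the assembly creates no additional matches. This leads to a normal form.

**Theorem 12.** *For every duplication function $f$ one can compute finitely many polynomials $Q_i\in\mathbb N[t_1,\dots,t_{k_i}]$, vectors $\mathbf w_i$ of $k_i\ge0$ positive integers, and integers $n_i\ge1$ such that, for all $n\ge1$,*
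$$f(n)=\min_i\ \min\{Q_i(\mathbf t)\mid \mathbf t\in\mathbb N^{k_i},\ n_i+\mathbf w_i\cdot\mathbf t=n\}.$$

**Corollary 13.** *For every finite duplication function $f$ one can compute $P$ with $f=g_P$.*

Since $g_P-p=g_{P-p}$, this completes the proof of Theorem 6.

## 6 Growth, Rewritability and Complexity

The normal form has non-negative coefficients, so its leading term is determined by an optimisation problem over the reals.

**Theorem 14.** *For every finite non-zero duplication function $f$ one can compute $d\in\mathbb N$ and a real algebraic number $c>0$ such that $f(n)/n^d\to c$. Conversely, for every irrational real algebraic number $\alpha$ there are integers $\kappa\ge1$ and $\lambda$ such that $\kappa\alpha+\lambda$ is the constant $c$ of some duplication function.*

The exact behaviour is out of reach of any algorithm. An *$A$-ABox* is a bag ABox whose assertions all use the atomic concept $A$. Such ABoxes arise from a single unary mapping.

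**Theorem 15.** *The following problems are undecidable.*

1. *Given $\mathcal A$, is the duplication function of $\langle\mathcal T_0,\mathcal A\rangle$ and the fixed query $q_5$ a polynomial?*
2. *Given a $\textit{DL-Lite}_{\mathcal R}$ TBox $\mathcal T$ and a rooted CQ, is the CQ rewritable over $\mathcal T$ for $A$-ABoxes?*
3. *Given a $\textit{DL-Lite}_{\mathcal R}$ TBox $\mathcal T$ and two rooted CQs, do they have the same certain answers over $\mathcal T$ and every $A$-ABox?*

By Corollary 13, a fixed duplication function can be evaluated in polynomial time when $n$ is written in unary, the encoding used by Nikolaou et al. [2017]. In binary, one multiplicity is enough for intractability.

**Theorem 16.** *For each fixed duplication function $f$, deciding $f(n)\ge\ell$ for integers $n\geq 1$ and $\ell$ in binary is in coNP. It is coNP-complete for some $\textit{DL-Lite}_{\mathcal R}$ TBox and rooted CQ with the ABox $\{A(a)\}$.*

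## 7 Related Work

The bag semantics of Nikolaou et al. [2017] was developed further by Nikolaou et al. [2019] and Cima et al. [2019]. Counting queries over set ontologies were studied by Kostylev and Reutter [2015], Bienvenu et al. [2020] and Calvanese et al. [2020]. These works give rewritings and complexity bounds for classes of queries. To our knowledge, none of them determines how certain answers depend on multiplicities.

The closest question is that of Manière and Przybyłko [2025]. They fix a set ontology and describe the counts that a query takes over all its models. For connected individual-free queries over $\mathcal{ALCIF}$, these counts form an ultimately periodic set. We instead follow the least count as the multiplicities change.

Encoding polynomials in bag queries goes back to Ioannidis and Ramakrishnan [1995]. Storing monomials in the data so that one CQ evaluates their sum, as in Theorem 9, is a device used by Marcinkowski and Orda [2024]. Two recent preprints (arXiv:2612.24918 and arXiv:2612.33121) report that bag containment of CQs is undecidable. Bag equivalence of CQs without a TBox is decidable [Chaudhuri and Vardi, 1993], in contrast to Theorem 15. Theorem 9 also borrows from Kostylev and Reutter [2015] and Nikolaou et al. [2017] the use of a disconnected atom to penalise unintended models. Replacing a union by dummy matches is folklore.

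In Section 5 we combine two known techniques. Coloured neighbourhoods were used by Gogacz et al. [2018] to avoid new query matches when redirecting edges. Counting local types by linear systems is standard for two-variable logic with counting [Pratt-Hartmann, 2005], whose spectra are semilinear [Kopczyński and Tan, 2015].

## 8 Conclusion and Future Work

Up to an additive polynomial, finite bag certain answers over duplicated data are exactly the values of bounded integer polynomial minimisation. Their leading term is computable, but whether they are polynomial is not. We do not know which functions arise from connected non-rooted CQs in $\textit{DL-Lite}_{core}$, since the queries $q_D$ have two components. We also leave open whether rewritability is decidable when ABoxes may use every predicate.

## References

- M. Bienvenu, Q. Manière, M. Thomazo. Answering counting queries over DL-Lite ontologies. *IJCAI*, 2020.
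- D. Calvanese, J. Corman, D. Lanti, S. Razniewski. Counting query answers over a DL-Lite knowledge base. *IJCAI*, 2020.
- S. Chaudhuri, M. Vardi. Optimization of real conjunctive queries. *PODS*, 1993.
- G. Cima, C. Nikolaou, E. Kostylev, M. Kaminski, B. Cuenca Grau, I. Horrocks. Bag semantics of DL-Lite with functionality axioms. *ISWC*, 2019.
- S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
- T. Gogacz, Y. Ibáñez-García, F. Murlak. Finite query answering in expressive description logics with transitive roles. *KR*, 2018.
- Y. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM TODS* 20, 1995.
- E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM J. Comput.* 44, 2015.
- E. Kostylev, J. Reutter. Complexity of answering counting aggregate queries over DL-Lite. *J. Web Semantics* 33, 2015.
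- K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *JCSS* 16, 1978.
- Q. Manière, M. Przybyłko. Spectra of cardinality queries over description logic knowledge bases. *AAAI*, 2025.
- J. Marcinkowski, M. Orda. Bag semantics conjunctive query containment. Four small steps towards undecidability. *PODS*, 2024.
- Y. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Doklady* 11, 1970.
- C. Nikolaou, E. Kostylev, G. Konstantinidis, M. Kaminski, B. Cuenca Grau, I. Horrocks. The bag semantics of ontology-based data access. *IJCAI*, 2017.
- C. Nikolaou, E. Kostylev, G. Konstantinidis, M. Kaminski, B. Cuenca Grau, I. Horrocks. Foundations of ontology-based data access under bag semantics. *Artif. Intell.* 274, 2019.
- I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic Lang. Inf.* 14, 2005.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
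- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- *Undecidability of bag query containment and unconditional linear information inequalities.* arXiv:2612.24918, 2026.
- *Diophantus strikes back: undecidability of bag containment.* arXiv:2612.33121, 2026.

## A Appendix

We use five classical results.

- **Gordan's lemma** [Schrijver, 1986]. The solutions over $\mathbb N$ of a finite system of homogeneous linear inequalities with integer coefficients are the finite sums of members of a finite, computable set of solutions.
- **Ginsburg and Spanier [1966].** A Presburger-definable subset of $\mathbb N^k$ is effectively a finite union of sets $\{\mathbf v_0+t_1\mathbf v_1+\dots+t_m\mathbf v_m\mid \mathbf t\in\mathbb N^m\}$ with all $\mathbf v_j\in\mathbb N^k$.
- **Tarski [1951].** A real number defined without parameters in the ordered field of reals is algebraic. Its minimal polynomial and an isolating interval can be computed from the definition.
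- **Matiyasevich [1970].** Solvability of integer polynomial equations over $\mathbb N$ is undecidable.
- **Manders and Adleman [1978].** Solvability of $\alpha x^2+\beta y=\gamma$ over $\mathbb N$, for $\alpha,\beta,\gamma\in\mathbb N$ in binary, is NP-complete.

### Proof of Proposition 3

Every model for $(n+1)\mathcal A$ is a model for $n\mathcal A$, so $f$ is non-decreasing. Multiplying all multiplicities by $n$ turns a model for $\mathcal A$ into one for $n\mathcal A$ and multiplies all weights by $n^{|q|}$.

For the last claim we use the rewriting of Nikolaou et al. [2017, Section 5], which computes the certain answers to rooted CQs over satisfiable $\textit{DL-Lite}_{core}$ ontologies. It is an arithmetic union of projections of joins. Apart from equalities, each joined subquery is formed from possibly projected single atoms by max union and difference. The value of such a subquery on $n\mathcal A$ is $n$ times its value on $\mathcal A$. Hence $f$ is a polynomial. ∎

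### Proof of Lemma 7

Write $P$ as a sum of monomials with coefficients $\pm1$, and treat each summand $\mu$ separately.

- If $\mu$ contains no $x_i$, add $-\mu$ to $p$.
- If $\mu$ contains some $x_i$ and has coefficient $1$, add $\mu$ to $Q$.
- If $\mu=-n^ex_{i_1}\cdots x_{i_t}$ with $t\ge1$, add $n^e\big(\prod_s(x_{i_s}+\bar x_{i_s})-\prod_sx_{i_s}\big)$ to $Q$ and $K^tn^{e+t}$ to $p$.

Each step adds $\mu$ to $Q-p$ under the substitution $\bar x_i=Kn-x_i$. Finally, add $n$ to both $Q$ and $p$. ∎

### Proof of Theorem 8

Let $Q\in\mathbb N[n,\mathbf x,\bar{\mathbf x}]$ be non-zero and have no constant term. We construct $\mathcal T_Q$ and $q_Q$ such that, for every $A$-ABox $\mathcal A$ and individual $a$, with $n=\mathcal A(A(a))$,
$$q_Q^{\langle\mathcal T_Q,\mathcal A\rangle}(a)=\min_{\mathbf x\in[0,n]^k}Q(n,\mathbf x,2n-\mathbf x).\tag{1}$$
The theorem then follows from Lemma 7 with $K=2$.

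*Construction.* Write $Q=\mu_1+\dots+\mu_m$, where each $\mu_j$ is a non-empty product of symbols among $n,x_i,\bar x_i$. For $i\le k$, $j\le m$ and $l\le m$ with $l\ne j$, the TBox has the following axioms. A list on the right-hand side stands for one inclusion per entry.
$$
\begin{array}{lll}
A\sqsubseteq\exists U_i,\exists V_i & U_i\sqsubseteq U_i',W_i,H & V_i\sqsubseteq V_i',W_i,H\\
\exists H^-\sqsubseteq\exists G_j & G_j\sqsubseteq G,S_j & \mathsf{Disj}(G_j,G_l)\\
\exists G_j^-\sqsubseteq\exists F_j^- & F_j\sqsubseteq S_l & \\
\exists F_j\sqsubseteq\exists E^- & E\sqsubseteq U_i',V_i',W_i &
\end{array}
$$
Associate a formula with each symbol:
$$e_n(z,y)=U_1'(z,y),\qquad e_{x_i}(z,y)=U_i'(z,y)\wedge V_i'(z,y),\qquad e_{\bar x_i}(z,y)=W_i(z,y).$$
For $\mu_j=\xi_1\cdots\xi_t$, let
$$\varphi_j(y)=\exists z,u_2,\dots,u_t.\ e_{\xi_1}(z,y)\wedge\bigwedge_{s=2}^te_{\xi_s}(z,u_s).$$
With bound variables renamed apart, the following query is rooted and tree-shaped:
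$$q_Q(x)=\exists y,y',y_1,\dots,y_m.\ H(x,y)\wedge G(y,y')\wedge\bigwedge_{l=1}^m\big(S_l(y_l,y')\wedge\varphi_l(y_l)\big).$$

*Lower bound.* Let $\mathcal I$ be a model and let $Y$ be the set of $H$-successors of $a$. Put
$$\mathrm{val}(\xi)=\sum_{y\in Y}e_\xi^{\mathcal I}(a,y),\qquad x_i=\min\Big\{n,\ \sum_y\min\{U_i^{\mathcal I}(a,y),V_i^{\mathcal I}(a,y)\}\Big\}.$$
All $U_i$- and $V_i$-successors of $a$ lie in $Y$. Hence $\mathrm{val}(n)\ge n$ and $\mathrm{val}(x_i)\ge x_i$. Moreover,
$$\mathrm{val}(\bar x_i)\ge\sum_y\max\{U_i^{\mathcal I}(a,y),V_i^{\mathcal I}(a,y)\}\ge2n-x_i.$$
The last inequality is clear if $x_i=n$. Otherwise it holds because the maxima and the minima together sum to at least $2n$.

Fix $y\in Y$. For each $j$ it has a $G_j$-successor $y'$, and these successors are distinct by disjointness. The element $y'$ has an $F_j$-predecessor $d$, which has an $E$-predecessor $d'$. Sending $z$ to $d'$ and all $u_s$ to $d$ shows that $\varphi_l^{\mathcal I}(d)\ge1$ for every $l$. Now send $y_j$ to $y$ and every other $y_l$ to $d$. Summing over $y$ and $j$ gives
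$$q_Q^{\mathcal I}(a)\ \ge\ \sum_j\sum_{y\in Y}\varphi_j^{\mathcal I}(y)\ \ge\ \sum_j\ \prod_{\xi\text{ in }\mu_j}\mathrm{val}(\xi)\ \ge\ Q(n,\mathbf x,2n-\mathbf x),$$
where the second inequality takes $z=a$.

*Upper bound.* Let $\mathbf x\in[0,n]^k$. Give $A(a)$ multiplicity $n$. For each $i$, give $a$ fresh children: $x_i$ along both $U_i$ and $V_i$, another $n-x_i$ along $U_i$ only, and $n-x_i$ along $V_i$ only. For each child $y$ and each $j$, add fresh $y',d,d'$ with facts $G_j(y,y')$, $F_j(d,y')$ and $E(d',d)$. Close under the role inclusions, giving every role fact multiplicity $1$. The result satisfies $\mathcal T_Q$.

For the element $y'$ created for $y$ and $j$, the only $S_j$-predecessor is $y$. For $l\ne j$, its only $S_l$-predecessor is $d$, where $\varphi_l$ has value exactly $1$. In a match of $\varphi_j$ at a child $y$, the variable $z$ must go to $a$. Finally, $\mathrm{val}$ gives $n$, $x_i$ and $2n-x_i$ on the three kinds of symbols. So all inequalities in the last display are equalities.

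The disjoint union of these structures over the individuals of $\mathcal A$ is a model. Since $q_Q$ is connected, (1) follows. ∎

### Proof of Theorem 9

Let $q_D$ be the existential closure of
$$B(y)\wedge\bigwedge_{t=1}^D\big(\mathsf{Arg}_t(z,v_t)\wedge W(u_t,v_t)\wedge R(v_t,y_t)\wedge R(v_t,y_t)\big).$$

Apply Lemma 7 with $K=k$, obtaining $p_0$ and $Q$. Introduce a variable $x_0$ and substitute $\sum_{0\le j\le k,\,j\ne i}x_j$ for $\bar x_i$. This gives $Q_0\in\mathbb N[n,x_0,\dots,x_k]$ of degree at most $D$. Define capacities $c_0=kn$ and $c_1=\dots=c_k=n$. Call $\mathbf x\in\prod_i[0,c_i]$ *full* if its entries sum to $kn$. Dropping $x_0$ maps the full vectors bijectively onto $[0,n]^k$, so the minimum of $Q_0$ over full vectors is $p_0(n)+g_P(n)$.

Compute $L\in\mathbb N$ such that all derivatives $\partial Q_0/\partial x_i$ are at most $Ln^{D-1}$ whenever $n\ge1$ and $0\le x_0,\dots,x_k\le kn$. Put $\kappa=2k+2$ and $Q_1=Q_0+\kappa Ln^D$. Write $Q_1=\mu_1+\dots+\mu_m$, where each $\mu_j$ is a product of exactly $D$ symbols among $1,n,x_0,\dots,x_k$.

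The ABox uses individuals $a$, $a'$, one individual $o_j$ for each $j\le m$, and one individual $d_\xi$ for each symbol $\xi$. It contains $A(a)$ and $B(d_{x_0})$ with multiplicity $k$, and the following assertions once:

- $B(d_{x_i})$ for $1\le i\le k$;
- $W(a',d_1)$ and $W(a',d_n)$;
- $C(d_1)$, and $R(d_\xi,a')$ for every symbol $\xi$ other than $1$;
- $\mathsf{Arg}_t(o_j,d_\xi)$ whenever $\xi$ is the $t$-th factor of $\mu_j$.

*Lower bound.* Let $\mathcal I$ be a model of $\langle\mathcal T_0,n\mathcal A\rangle$. Select $kn$ occurrences of $W$-edges leaving $a$. Let $x_i$ be the smaller of $c_i$ and the number of selected occurrences that end in $d_{x_i}$. Let $s=kn-\sum_ix_i$.

The ABox forces $2kn$ occurrences of $B$ on the $d_{x_i}$, and the edges from $a'$ force another $2n$. Each of the $s$ selected occurrences not counted in any $x_i$ forces one more. Thus $\sum_uB^{\mathcal I}(u)\ge\kappa n+s$.

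For every symbol $\xi$, read as a number on the right, we have
$$(\exists W^-)^{\mathcal I}(d_\xi)\cdot\sum_yR^{\mathcal I}(d_\xi,y)^2\ \ge\ n^2\xi .$$
Indeed, for the symbol $1$ both factors are at least $n$, and otherwise they are at least $\xi$ and $n^2$. Each $\mathsf{Arg}_t$-assertion contributes a further factor $n$. Hence
$$q_D^{\mathcal I}\ge n^{3D}(\kappa n+s)\,Q_1(n,\mathbf x).$$
Increase the entries of $\mathbf x$ by a total of $s$ to obtain a full vector $\mathbf x'$. Then $Q_1(n,\mathbf x')\le Q_1(n,\mathbf x)+sLn^{D-1}$. Since $Q_1(n,\mathbf x)\ge\kappa Ln^D$,
$$(\kappa n+s)\,Q_1(n,\mathbf x)\ \ge\ \kappa n\,Q_1(n,\mathbf x)+s\kappa Ln^D\ \ge\ \kappa n\,Q_1(n,\mathbf x').$$

*Upper bound.* Given a full $\mathbf x$, extend $n\mathcal A$ by $x_i$ copies of $W(a,d_{x_i})$, by $n$ copies each of $B(d_1)$ and $B(d_n)$, and by $R$-edges of multiplicity $1$ from $d_1$ to $n$ fresh elements. This is a model in which $q_D$ has value $\kappa n^{3D+1}Q_1(n,\mathbf x)$.

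The theorem follows with $p=p_0+\kappa Ln^D$. ∎

### Proof of Lemma 11

We consider only the predicates of $\mathcal T$, $\mathcal A$ and $q$. Individuals outside $N$ can always be interpreted by additional isolated elements, so we ignore them here and in the next proof.

Let $\sqsubseteq^*$ be the least preorder that contains the inclusions of $\mathcal T$ and in which $R\sqsubseteq^*S$ implies $R^-\sqsubseteq^*S^-$ and $\exists R\sqsubseteq^*\exists S$. Every model of $\mathcal T$ satisfies these inclusions. For an element $u$, let $\Gamma(u)$ be the set of concepts $C$ with $C^{\mathcal I}(u)=\infty$. It is upward closed under $\sqsubseteq^*$.

*Step 1: splitting elements.* The *items* of $u$ are of two sorts, where $j$ ranges over positive integers.

- A *token* $(u,A,j)$ exists if $A^{\mathcal I}(u)\ge j$. It carries the concept $A$.
- A *dart* $(u,v,j)$ exists if its label $\{R\mid R^{\mathcal I}(u,v)\ge j\}$ is non-empty. It carries $\exists R$ for each $R$ in the label. Its *reverse* is $(v,u,j)$, whose label consists of the inverse roles.

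Thus $C^{\mathcal I}(u)$ is the number of items of $u$ that carry $C$. The *kind* of an item is the set of concepts it carries. An item of $u$ is *free* if its kind is contained in $\Gamma(u)$.

An element $u$ has finitely many non-free items. Their numbers, counted by kind, satisfy the homogeneous inequalities
$$\#\{\text{items carrying }C\}\le\#\{\text{items carrying }C'\}\quad\text{for all }C\sqsubseteq C'\text{ in }\mathcal T\text{ with }C'\notin\Gamma(u).\tag{2}$$
By Gordan's lemma, the non-free items can be partitioned into *groups* of size at most $b_0$, each of which satisfies (2). Here $b_0\ge1$ is computable and independent of $\mathcal I$, since there are finitely many possible sets $\Gamma(u)$. Each free item forms a group by itself, which satisfies (2) trivially. We use these groups for unnamed $u$. For $a\in N$, we put all items into one group and identify it with $a$.

Let $\mathcal J_0$ have the groups as elements. The multiplicity of $A(g)$ is the number of $A$-tokens in $g$. The multiplicity of $R(g,g')$ is the number of darts in $g$ whose label contains $R$ and whose reverse is in $g'$. Reversing darts shows that this respects inverse roles.

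*Step 2: restoring infinite multiplicities.* For each group $g$ of an unnamed element $u$, raise $A(g)$ to $\infty$ for all atomic $A\in\Gamma(u)$. Add *tree nodes* $gR_1\cdots R_j$, where $j\ge1$, $\exists R_1\in\Gamma(u)$ and $\exists R_i^-\sqsubseteq^*\exists R_{i+1}$ for $i<j$. For a tree node $w=w'R$, give multiplicity $\infty$ to $S(w',w)$ whenever $R\sqsubseteq^*S$, and to $A(w)$ whenever $\exists R^-\sqsubseteq^*A$. Call the result $\mathcal J$. It is $b$-bounded, where $b$ is $b_0+1$ plus the number of roles.

By a homomorphism we mean a map that preserves positivity of atomic facts. Choosing images level by level gives the following property.

> $(*)$ Let $w=w'R$ be a tree node and let $(\exists R^-)^{\mathcal I}(v)>0$. Then the subtree at $w$ has a homomorphism to $\mathcal I$ with $w\mapsto v$. The image of any one child $wS$ can be prescribed to be any $S$-successor of $v$.

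In particular, the map sending each group to its element extends to a homomorphism $h:\mathcal J\to\mathcal I$.

*Step 3: $\mathcal J$ is a model.* The disjointness axioms hold because of $h$. The role inclusions hold because dart labels and tree edges are closed under them. The multiplicities of concepts on $N$ and of roles on $N\times N$ are unchanged. This settles the ABox and the concept inclusions on $N$.

At a tree node $w'R$, a concept $C$ has multiplicity $\infty$ if $\exists R^-\sqsubseteq^*C$, and $0$ otherwise. So the concept inclusions hold there.

Finally, consider $C\sqsubseteq C'$ at a group $g$ of an unnamed $u$. If $C'\in\Gamma(u)$, then $C'$ has multiplicity $\infty$ at $g$. Otherwise neither concept is in $\Gamma(u)$. Step 2 then changes neither of them at $g$, and (2) applies.

*Step 4: no match uses a tree node.* Suppose that a match $\lambda$ of $q$ in $\mathcal J$ does. Let $Z$ be a maximal connected set of variables that are sent to tree nodes. Its image has a topmost node $w=gR_1\cdots R_j=\lambda(y)$, with $y\in Z$. Let $u=h(g)$. We keep $h\circ\lambda$ outside $Z$ and vary it on $Z$ by means of $(*)$.

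Suppose first that some atom joins $Z$ to a term outside $Z$. Then $j=1$, and all such atoms are sent to the edge between $g$ and $w$. For each $R_1$-successor $v$ of $u$, we obtain a match in $\mathcal I$ with $y\mapsto v$ and weight at least $R_1^{\mathcal I}(u,v)$. So $q^{\mathcal I}\ge(\exists R_1)^{\mathcal I}(u)=\infty$, a contradiction.

Otherwise $Z$ is a component of $q$. Write $\|C\|=\sum_vC^{\mathcal I}(v)$. We have $\|\exists R_1\|=\infty$ and $\|\exists R_i\|=\|\exists R_i^-\|\le\|\exists R_{i+1}\|$, so $\|\exists R_j^-\|=\infty$. Choose an atom containing $y$. As $w$ is topmost, either this atom is $A(y)$ with $\exists R_j^-\sqsubseteq^*A$, or it is sent to an edge between $w$ and a child $wS$, where $\exists R_j^-\sqsubseteq^*\exists S$. In the second case, let the image of $wS$ range over all $S$-successors of the image of $w$. In both cases, $(*)$ shows that the matches with $y\mapsto v$ have total weight at least $(\exists R_j^-)^{\mathcal I}(v)$. Summing over $v$ again gives $q^{\mathcal I}=\infty$.

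*Step 5: counting.* No match $\lambda$ uses a fact $A(g)$ raised in Step 2, since $h\circ\lambda$ would have infinite weight. Hence $q^{\mathcal J}=q^{\mathcal J_0}$. This number counts the ways of choosing a match $\lambda$ in $\mathcal J_0$ together with one witnessing item for each atom. The same items witness $h\circ\lambda$ in $\mathcal I$. They also determine $\lambda$, because every variable occurs in an atom. Therefore $q^{\mathcal J_0}\le q^{\mathcal I}$. ∎

### Proof of Theorem 12

Take $b$ from Lemma 11, and let $r\ge2$ be at least the number of variables of $q$.

*Types.* View the unnamed part of a $b$-bounded interpretation as a labelled graph of degree at most $b$. The label of a vertex $u$ records the multiplicities of all atomic facts over $N\cup\{u\}$ that involve $u$. Distinct vertices $u,v$ are adjacent if some role links them, and the label of $(u,v)$ records all multiplicities $R(u,v)$.

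Fix $b^{2r+1}$ colours. A *type* $\tau$ is such a labelled graph whose vertices are colours, together with a *centre* that is within distance $r$ of every vertex. We require that the concept axioms of $\mathcal T$ hold at the centre, and that the role axioms hold on all pairs containing the centre, including its pairs with $N$. There are finitely many types, and they can be listed.

Write $\tau[c,s]$ for the induced ball of radius $s$ around $c$ in $\tau$, with centre $c$. If $\tau$ has centre $c$, then each neighbour $c'$ of $c$ gives a *port* $(\tau[c,r-1],\tau[c',r-1])$ of $\tau$. The *opposite* of a port $(\beta,\beta')$ is $(\beta',\beta)$. The two are different because $c\ne c'$. Since $r\ge2$, a port records the label of the edge $(c,c')$.

*The system.* Introduce unknowns over $\mathbb N^\infty$: one $y_\tau$ for each type, and one $z_\alpha$ for each assertion $\alpha$ over $N$. An assertion with an inverse role stands for the reversed atomic assertion. Impose three conditions.

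- **(S1)** For each port, the sum of $y_\tau$ over the types having this port equals the sum over the types having its opposite.
- **(S2)** $z_\alpha\ge n\cdot\mathcal A(\alpha)$ for all $\alpha$.
- **(S3)** The role axioms hold on $N\times N$ and the concept axioms hold on $N$. Here assertions have multiplicities $z_\alpha$, and $\exists R$ has multiplicity $\sum_{a'\in N}z_{R(a,a')}+\sum_\tau y_\tau\,R^\tau(a,\text{centre of }\tau)$ at $a$.

Let $\sigma$ range over partial maps from the variables of $q$ to $N$. Let $Z$ range over the connected components of the Gaifman graph restricted to the variables outside the domain of $\sigma$. Choose a variable $v_Z$ in each $Z$.

A *local match* of $Z$ is a match of the atoms that meet $Z$, which sends $Z$ to unnamed vertices and follows $\sigma$ on the other variables. Let $e(\sigma,Z,\tau)\in\mathbb N^\infty$ be the total weight of the local matches in $\tau$ that send $v_Z$ to the centre. Define
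$$\Phi(\mathbf y,\mathbf z)=\sum_\sigma\ \prod_{\substack{\alpha\text{ in }q\\ \sigma(\alpha)\text{ ground}}}z_{\sigma(\alpha)}\ \prod_Z\ \sum_\tau e(\sigma,Z,\tau)\,y_\tau .$$
We claim that $f(n)$ is the minimum of $\Phi$ subject to (S1)–(S3).

*From models to solutions.* If $f(n)<\infty$, then by Lemma 11 it is attained in a $b$-bounded model $\mathcal I$. Colour the graph of $\mathcal I$ greedily so that distinct vertices at distance at most $2r$ have distinct colours. Replacing vertices by their colours turns every ball of radius $r$ into a type.

Let $y_\tau$ count the vertices of type $\tau$, and let $z_\alpha$ be the multiplicity of $\alpha$. Reversing edges proves (S1). Conditions (S2) and (S3) hold because $\mathcal I$ is a model. Classifying the matches of $q$ by their part $\sigma$ that lands in $N$ gives $q^{\mathcal I}=\Phi(\mathbf y,\mathbf z)$.

*From solutions to models.* Given a solution, take $N$ with multiplicities $z_\alpha$. Add $y_\tau$ elements of each type $\tau$, countably many if $y_\tau=\infty$. Each receives the colour and the label of the centre of its type.

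For each pair of opposite ports, (S1) provides a bijection between the elements having the one and those having the other. Join corresponding elements by an edge with the label recorded in the port. An element of type $\tau$ now has exactly one neighbour of colour $c'$ for each neighbour $c'$ of the centre of $\tau$, with the same edge label. It has no other unnamed neighbours. By the definition of types, (S2) and (S3), we have built a model $\mathcal J$ of $\langle\mathcal T,n\mathcal A\rangle$.

Let $u_0,\dots,u_j$, with $j\le r$, be a walk in the graph of $\mathcal J$, with colours $c_i$ and types $\tau_i$. We show that $c_0,\dots,c_j$ is a walk in $\tau_0$ with the same vertex and edge labels, and that
$$\tau_0[c_j,r-j]=\tau_j[c_j,r-j].\tag{3}$$
This is clear for $j=0$. Suppose it holds for some $j<r$, and let $u_{j+1}$ be adjacent to $u_j$. The ball in (3) contains the edge $(c_j,c_{j+1})$ with the correct label. By construction, $\tau_j[c_{j+1},r-1]=\tau_{j+1}[c_{j+1},r-1]$. In both $\tau_0$ and $\tau_j$, the ball of radius $r-j-1$ around $c_{j+1}$ lies inside the ball in (3). This proves (3) for $j+1$.

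Now take a local match of $Z$ in $\mathcal J$ with $v_Z\mapsto u_0$. Every unnamed vertex it uses, and every edge between such vertices, lies on a walk of length at most $r$ from $u_0$. Replacing elements by their colours therefore gives a local match in $\tau_0$ of the same weight. This replacement is injective, because $Z$ is connected and no element has two neighbours of the same colour. So the local matches with $v_Z\mapsto u_0$ have total weight at most $e(\sigma,Z,\tau_0)$. Hence $f(n)\le q^{\mathcal J}\le\Phi(\mathbf y,\mathbf z)$, which proves the claim.

*Removing $\infty$.* Distinguish finitely many cases by declaring each unknown to be zero, infinite, or positive and finite. In each case, $\Phi$ is either constantly $\infty$, and we discard the case, or a polynomial over $\mathbb N$ in the finite unknowns. Conditions (S1)–(S3) and $n\ge1$ become a Presburger condition on $n$ and the finite unknowns.

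Apply the theorem of Ginsburg and Spanier and substitute each resulting parametrisation. Then $n$ becomes $n_i+\mathbf w_i\cdot\mathbf t$, and $\Phi$ becomes a polynomial $Q_i(\mathbf t)$ over $\mathbb N$. A parameter whose entry in $\mathbf w_i$ is zero can be set to zero, since this preserves $n$ and does not increase $Q_i$. All steps are effective. ∎

### Proof of Corollary 13

Theorem 12 lets us compute $f(1)$. With new variables $s_i$ and disjoint tuples of variables $\mathbf t_i$, let
$$P=\sum_is_iQ_i(\mathbf t_i)+f(1)\,n^{|q|}\Big[\Big(\sum_is_i-1\Big)^2+\sum_is_i\,(n_i+\mathbf w_i\cdot\mathbf t_i-n)^2\Big].$$
Where the square bracket is non-zero, $P\ge f(1)n^{|q|}\ge f(n)$. Where it is zero, exactly one $s_i$ is non-zero, this $s_i$ equals $1$, and $P=Q_i(\mathbf t_i)$ with $n_i+\mathbf w_i\cdot\mathbf t_i=n$. Every solution of the last equation has all its entries in $[0,n]$, because $\mathbf w_i$ is positive. Thus $g_P=f$. ∎

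### Proof of Theorem 14

Use Theorem 12. Since $f$ is finite, some $k_i$ is positive. Since $f$ is never zero, $Q_i(\mathbf 0)\ge f(n_i)>0$. Let $d$ be the least degree of the restriction of any $Q_i$ to any coordinate axis. Write $Q_i^{(e)}$ for the homogeneous part of $Q_i$ of degree $e$, and put
$$X_i=\{\mathbf z\in\mathbb R_{\ge0}^{k_i}\mid\mathbf w_i\cdot\mathbf z=1\text{ and }Q_i^{(e)}(\mathbf z)=0\text{ for all }e>d\},\qquad c=\min_i\min_{\mathbf z\in X_i}Q_i^{(d)}(\mathbf z).$$
The sets $X_i$ are compact, and one of them meets an axis of degree $d$. So $c$ is attained. By Tarski's theorem it is algebraic and computable.

To see that $c>0$, take $\mathbf z\in X_i$ and $j$ with $z_j>0$. On the $j$-th axis, $Q_i$ has degree at least $d$, and the definition of $X_i$ excludes a larger degree. So $Q_i$ contains the monomial $t_j^d$, and $Q_i^{(d)}(\mathbf z)>0$.

Let $\mathbf z\in X_i$ attain $c$, and round $n\mathbf z$ up to an integer vector $\mathbf t$. It has the same support as $\mathbf z$, so all monomials of $Q_i$ of degree above $d$ vanish at $\mathbf t$. By monotonicity,
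$$f(n)\le f(n_i+\mathbf w_i\cdot\mathbf t)\le Q_i(\mathbf t)=(c+o(1))\,n^d .$$

Next, take a sequence of values $n\to\infty$ along which $f(n)/n^d$ tends to its lower limit. Passing to a subsequence, we may assume that $f(n)=Q_i(\mathbf t_n)$ and $n_i+\mathbf w_i\cdot\mathbf t_n=n$ for a fixed $i$, and that $\mathbf t_n/n$ converges to some $\mathbf z$. Then $\mathbf w_i\cdot\mathbf z=1$, and
$$f(n)/n^d=\sum_en^{e-d}\,Q_i^{(e)}(\mathbf t_n/n).$$
The left side is bounded and all terms are non-negative. Hence $\mathbf z\in X_i$, and the lower limit is at least $Q_i^{(d)}(\mathbf z)\ge c$.

For the converse, let $M$ be the minimal polynomial of $\alpha$. Since $M'(\alpha)\neq 0$, there is $U\in\mathbb Q[x]$ with $U(\alpha)M'(\alpha)=1$. The real polynomial $x-U(x)M(x)-\alpha$ is then divisible by $(x-\alpha)^2$. Choose rationals $s<\alpha<t$ such that $\alpha$ is the only root of $M$ with $s\le x\le t$. On this interval, $M^2/(x-\alpha)^2$ is bounded away from zero. So, for a sufficiently large integer $L$, the polynomial $F=x-UM+LM^2$ is non-constant and has minimum $\alpha$ there.

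Let $D=\deg F$, and choose $\kappa\ge1$ such that
$$P(n,x)=\kappa\,n^DF\big(s+(t-s)x/n\big)$$
has integer coefficients. Then $g_P(n)/n^D\to\kappa\alpha$. Theorem 8 gives a duplication function with $f(n)/n^D\to\kappa\alpha+\lambda$, where $\lambda$ is the coefficient of $n^D$ in $p$. This limit is non-zero because $\alpha$ is irrational, so it is the constant $c$ of $f$. ∎

### Proof of Theorem 15

Take a polynomial equation over $\mathbb N$, written with non-negative coefficients on both sides. Introducing variables for its subterms gives an equisolvable system of equations of degree at most two. Let $\Theta(\mathbf x)$ be the sum of the squared differences of their sides, and put
$$P(n,\mathbf x,s,t)=s\,\big(\Theta(\mathbf x)+(n-t^2)^2\big)+(s-1)^2 .$$
This polynomial has degree at most five, is non-negative on the box, and equals $1$ for $s=0$. Thus $g_P(n)=0$ if $n$ is a square and $\Theta$ has a zero with entries in $[0,n]$, and $g_P(n)=1$ otherwise.

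If the equation is unsolvable, then $g_P$ is constant, and the functions in Theorems 8 and 9 are polynomials. If it is solvable, each of these functions agrees infinitely often with each of two different polynomials, so it is not even eventually polynomial. By Matiyasevich's theorem, this proves item 1.

For item 2, take $p$, $Q$, $\mathcal T_Q$ and $q_Q$ from the proof of Theorem 8. Setting all box variables to zero gives
$$F(n):=Q(n,\mathbf 0,2n,\dots,2n)=p(n)+1 .$$
By Lemma 7, $F$ is a non-zero polynomial over $\mathbb N$ without constant term. If the equation is unsolvable, (1) shows that the certain answer at $a$ is $F(\mathcal A(A(a)))$ for every $A$-ABox $\mathcal A$. This is computed by an arithmetic union of queries $A(x)\wedge\dots\wedge A(x)$.

Conversely, evaluate any $\mathrm{BALG}^1_\varepsilon$-query on $n$ copies of $A(a)$. Each subquery can return only the tuple $(a,\dots,a)$. Its multiplicity is eventually polynomial in $n$, because this property is preserved by sums, products, maxima and truncated differences. So no rewriting exists if the equation is solvable.

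For item 3, also apply the construction of (1) to $F$, using fresh roles. Both instances of (1) remain valid over $\mathcal T_Q\cup\mathcal T_F$. The lower bounds are inherited, and the two witnessing models can be glued at the individuals. Hence $q_Q$ and $q_F$ agree on all $A$-ABoxes exactly when $g_P$ is constantly $1$, that is, when the equation is unsolvable. ∎

### Proof of Theorem 16

The case $f=\infty$ is trivial. Otherwise $f=g_P$ by Corollary 13, and a point of the box with $P<\ell$ is a polynomial-size certificate for $f(n)<\ell$.

For hardness, let $\pi(u,v)=(u+v)(u+v+1)/2+v$. This is a bijection from $\mathbb N^2$ to $\mathbb N$ with $\pi(u,v)\ge u,v$. Let $P$ be the sum of the squared differences of the sides of
$$2\delta=2\pi(\alpha,\beta),\qquad 2(n-1)=2\pi(\delta,\gamma),\qquad\alpha x^2+\beta y=\gamma,$$
with box variables $\alpha,\beta,\gamma,\delta,x,y$. Theorem 8 gives a fixed duplication function $f=p+g_P$.

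Given an instance $(\alpha,\beta,\gamma)$ of the problem of Manders and Adleman, compute $n=1+\pi(\pi(\alpha,\beta),\gamma)$. The first two equations have a unique solution, which lies in the box and recovers the instance. If the third equation is solvable, it has a solution with $x,y\le\gamma\le n$. Hence the instance is unsolvable exactly when $f(n)\ge p(n)+1$. Both $n$ and $p(n)+1$ can be computed in polynomial time. ∎
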